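\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\Rev}{\mathit{Rev}}

\title{The Quadratic Cost of Non-Adaptive Value Queries\\ in Bayesian Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Li, Li and Lu showed that $O(\epsilon^{-1}\log H)$ non-adaptive value queries per distribution give a $(1+\epsilon)$-approximation to the optimal single-item revenue, when values lie in $[1,H]$. For several items they obtained constant approximations. We show that their single-item guarantee cannot be extended. For one unit-demand player with $m\ge3$ independent items, $H\ge100$ and small $\epsilon$, a $(1+\epsilon)$-approximation takes $\Theta(m\epsilon^{-2}\log H)$ non-adaptive value queries, even with randomization. The lower bound comes from a three-item instance in which moving the values of one item by $\delta$ changes the optimal revenue by $\Omega(\sqrt\delta)$. The cost disappears if the seller may also make quantile queries, or may make value queries in two rounds. For one unit-demand player and fixed $m\ge 3$, the query complexity is then $\Theta(\epsilon^{-1}\log H)$, and further adaptivity does not help.

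\medskip
\noindent{\bf Keywords:} mechanism design, query complexity, value queries, quantile queries, adaptivity, revenue continuity
\end{abstract}

\section{Introduction}

A seller who wants nearly optimal revenue has to learn something about the players' value distributions. Chen, Li, Li and Lu \cite{CLLL} measure how much by counting oracle queries. A \emph{value query} names a price and returns the probability that the value reaches it. A \emph{quantile query} names a probability and returns the corresponding price.

For values in $[1,H]$, their main scheme asks, in a single round, for the quantiles of all powers of $1+\epsilon$. With one item this loses only a factor $1+\epsilon$ in revenue. With several items they obtain the ratios $24(1+\epsilon)$ for unit-demand players and $8(1+\epsilon)$ for additive players. They also prove that the number of queries is asymptotically optimal for constant ratios.

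The numbers $24$ and $8$ are inherited from the simple auctions that the seller runs after querying. With a single player he could instead compute an optimal menu for the distribution he has learned. The standard analysis of this approach asks for a grid of precision $\epsilon^2$ rather than $\epsilon$. This leaves open \emph{whether several items really require quadratically more queries than one item does}.

We show that the answer depends on the queries. They do if the seller makes one round of value queries, wherever he places them and whatever mechanism he then runs. For one player and a fixed number of items, they do not if he combines the two types of queries or uses a second round.

\subsection{Main Results}

Table~\ref{tab} summarizes our bounds for one unit-demand player. The lower bounds allow randomized queries and randomized mechanisms. The upper bounds use deterministic queries and exactly truthful mechanisms.

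\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Queries & Lower bound & Upper bound\\
\hline
Value, one round & $\Omega(m\epsilon^{-2}\log H)$ & $O(m\epsilon^{-2}\log H)$\\
\hline
Quantile, one round & $\Omega(\epsilon^{-1}\log H)$ & $O(m^3\epsilon^{-3/2}\log^3 H)$\\
\hline
Value and quantile, one round & $\Omega(\epsilon^{-1}\log H)$ & $O(m^2\epsilon^{-1}\log H)$\\
\hline
Value, two rounds & $\Omega(\epsilon^{-1}\log H)$ & $O(m^2\epsilon^{-1}\log H)$\\
\hline
Value and quantile, fully adaptive & $\Omega(\epsilon^{-1}\log H)$ & $O(m^2\epsilon^{-1}\log H)$\\
\hline
\end{tabular}
\caption{Queries needed for a $(1+\epsilon)$-approximation with one unit-demand player and $m\ge3$ independent items with values in $[1,H]$. Here $H\ge100$ and $\epsilon$ is below an absolute constant. The upper bounds in the last four rows also hold for one additive player.}
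\label{tab}
\end{table}

Our main result is the lower bound in the first row (Theorem~\ref{thm:lower}). For $n$ unit-demand players it becomes $\Omega(nm\epsilon^{-2}\log H)$, provided that $H\ge100\min\{n,m\}^2$. To our knowledge, no lower bound growing faster than $1/\epsilon$ was known in this model. For one player it is tight in all of $m$, $\epsilon$ and $H$ (Theorem~\ref{thm:value}).

The lower bound rests on an example (Theorem~\ref{thm:example}) with one unit-demand player and three independent items with values in $[1,5]$. The first item has two possible values. Moving them towards each other by $\delta$ raises the optimal revenue by $\Omega(\sqrt\delta)$, and so does moving them apart. No single mechanism collects the gain in both cases.

The other upper bounds (Theorem~\ref{thm:mixed}) come from one observation. The answers to the queries confine each distribution function to a staircase of rectangles, and the revenue loss is controlled by the square root of the largest \emph{area} of a rectangle. With $k$ value queries the seller can make every rectangle narrow, but one of them may stay tall. A second query type, or a second round, brings every area down to order $1/k^2$.

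We do not optimize constants. The upper bounds count queries only, and the seller solves a linear program whose size is exponential in $m$.

\subsection{Discussions}

\subparagraph*{Rounding and Discounting.}
The usual way to protect a menu against small errors in the values is to discount all its prices. The idea is attributed to Nisan in \cite{BBHM}, and variants are used in \cite{CHK,KMSSW,GW}. It turns an error $\delta$ into a revenue loss of order $\sqrt\delta$, which is why values are often rounded to precision $\epsilon^2$; see \cite{TW} for a recent instance.

Hart and Nisan \cite{HN} give a sharp form of the argument: the square root of the optimal revenue changes by at most the square root of the Wasserstein distance. Their examples have one item, and either move a small amount of mass a long way or have revenue near zero. If no value moves by more than $\delta$, single-item revenue changes by at most $\delta$. Theorem~\ref{thm:example} shows that with three items the square root is necessary even for such perturbations, with independent values and revenue bounded away from zero.

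\subparagraph*{Adaptive Queries.}
For constant ratios, \cite{CLLL} shows that adaptivity saves at most a logarithmic factor, and lists its exact power as a future direction. For near-optimal revenue from one unit-demand player with fixed $m\ge3$, a second round of value queries saves a factor $\Theta(1/\epsilon)$. More rounds save at most a further constant factor.

\subparagraph*{Noisy Oracles.}
Another direction raised in \cite{CLLL} is an oracle that makes errors. Suppose that it may answer according to any distribution obtained by moving each true value by at most $\delta$. It can then give the same answers in both cases of Theorem~\ref{thm:example}. So a loss of $\Omega(\sqrt\delta)$ is unavoidable with any number of queries of either type.

\subparagraph*{Approximate Incentive Compatibility.}
The closest antecedent of our example is due to Balseiro, Besbes and Castro \cite{BBC}. They show that relaxing the incentive constraints by $\delta$ lets a single-item seller gain much more than $\delta$ through lotteries. The exponent tends to $1/2$ as the revenue curve becomes flat. We also use lotteries along a flat revenue curve, but our mechanism is exactly truthful. Its slack comes from the player's slight preference between two other items.

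\subsection{Other Related Works}

Hu, Huang, Shen and Wang \cite{HHSW} extend quantile queries to targeted samples. For one player and one item with bounded values they show that $\tilde\Theta(1/\epsilon)$ quantile queries are necessary and sufficient, and they leave multi-parameter settings open. Gonczarowski and Weinberg \cite{GW} learn nearly optimal multi-item auctions from samples. Pricing queries return one bit about a fresh sample rather than an exact probability. They are studied for one item in \cite{PSTW,JTWZ}, and for unit-demand item pricing in \cite{TW}. Hart and Reny \cite{HR} showed that raising values can lower the optimal multi-item revenue.

\subsection{Future Directions}

We do not know whether the quadratic lower bound holds for an additive player, or for two items. For one round of quantile queries, the exponent of $1/\epsilon$ lies between $1$ and $3/2$. It also remains to determine the dependence on $m$ in the last three rows of Table~\ref{tab}, and to find upper bounds of this strength for several players.

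\section{Preliminaries}

\subsection{Bayesian Auctions}

An instance $\cI$ has $n$ players and $m$ items. Player $i$'s value for item $j$ is drawn independently from a distribution $\cD_{ij}$ on $[1,H]$, where $H\ge2$. A unit-demand player values a set at its best item, and an additive player values it at the sum. We write $\OPT$ for the optimal Bayesian incentive-compatible revenue and $\Rev(\cM;\cI)$ for the expected revenue of a mechanism $\cM$.

Mechanisms may be randomized and are always individually rational (IR). We may assume that a unit-demand player receives at most one item. Indeed, replacing his set by his reported favorite in it preserves truthful utilities and makes no misreport more attractive.

With one player we identify an instance with its distribution $\cD=\times_j\cD_j$. A type $x\in[1,H]^m$ receives item $j$ with probability $q_j(x)$ and pays $p(x)$ in expectation. For a unit-demand player, $\sum_jq_j(x)\le1$. With $u(x)=q(x)\cdot x-p(x)$, incentive compatibility (IC) reads
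\begin{equation}\label{eq:ic}
u(x)\ge u(y)+q(y)\cdot(x-y)\qquad\text{for all }x,y.
\end{equation}
Adding two such inequalities gives $(q(x)-q(y))\cdot(x-y)\ge0$. In particular, $q_j$ is non-decreasing in $x_j$.

A \emph{menu} is a compact set of options $(q,p)$ with $p\ge0$ that contains $(0,0)$. The player takes an option of highest utility, breaking ties towards a higher price and then lexicographically. By the taxation principle, $\OPT(\cD)$ is the supremum of the revenue over menus.

We will use the following form of Myerson's summation by parts \cite{Mye}.

\begin{lemma}\label{lem:chain}
For $k=0,\dots,K$, let $\sigma_k,\alpha_k,U_k,e_k$ be real numbers and let $\mu_k\ge0$. Suppose that $U_0\ge0$ and $U_{k+1}\ge U_k+(\sigma_{k+1}-\sigma_k)\alpha_k-e_k$ for $k<K$. Put $T_k=\sum_{l\ge k}\mu_l$, $R_k=\sigma_kT_k$ and $R_{K+1}=0$. Then
\[
\sum_k\mu_k(\sigma_k\alpha_k-U_k)\le\sum_k\alpha_k(R_k-R_{k+1})+\sum_{k<K}T_{k+1}e_k.
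\]
\end{lemma}

\begin{proof}
Write $\sum_k\mu_kU_k=T_0U_0+\sum_{k<K}T_{k+1}(U_{k+1}-U_k)$ and apply the hypotheses. For $k<K$, the coefficient of $\alpha_k$ becomes $\mu_k\sigma_k-T_{k+1}(\sigma_{k+1}-\sigma_k)=R_k-R_{k+1}$. For $k=K$ it is $R_K$.
\end{proof}

\subsection{Query Complexity}

We use the oracles of \cite{CLLL}. Each query concerns one distribution. A value query $v$ returns $Q(v)=\Pr[x\ge v]$, and a quantile query $t\in(0,1]$ returns $V(t)=\max\{v:Q(v)\ge t\}$. Note that $V(t)$ has the queried distribution when $t$ is uniform. Queries in one \emph{round} may depend only on the answers from earlier rounds. \emph{Non-adaptive} means one round.

A \emph{query mechanism} makes its queries and then announces an auction. Whatever the queries and answers were, this auction must be dominant-strategy incentive compatible (DSIC) and IR for all bids in $[1,H]^{nm}$. A query mechanism is a \emph{$(1+\epsilon)$-approximation} if its expected revenue is at least $\OPT/(1+\epsilon)$ on every instance. Its query complexity is the largest number of queries it makes.

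\section{Lower Bounds}\label{sec:lower}

\subsection{One Player and Three Items}

Fix an integer $L\ge2^{21}$, and set
\[
h=\frac1L,\qquad \delta=h^2,\qquad f=\frac1{32},\qquad \tau=\frac{f^2h}2=2^{-11}h,\qquad A=2+\tau.
\]
Then $\tau\ge2^{10}\delta$ and $\tau+2\delta\le h/2$. For $i=0,\dots,L$, let
\[
s_i=1+ih,\qquad G_i=\frac1{2s_i},\qquad g_i=G_i-G_{i+1},
\]
where $G_{L+1}=0$. Thus $g_i=h/(2s_is_{i+1})$ for $i<L$, and $g_L=1/4$.

There is one unit-demand player, whose type we write as $(y_1,y_2,z)$. Under the distribution $\cD(b,b')$, the three values are independent, and
\begin{itemize}
\item $y_1=2+b$ with probability $1-f$, and $y_1=A+b'$ with probability $f$;
\item $y_2=2$ with probability $1-f$, and $y_2=A$ with probability $f$;
\item $z=2$ with probability $1/2$, and $z=A+s_i$ with probability $g_i$ for $i=0,\dots,L$.
\end{itemize}
Let $\cD^0=\cD(0,0)$, $\cD^+=\cD(\delta,-\delta)$ and $\cD^-=\cD(-\delta,\delta)$. All their values lie in $[1,5]$.

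\begin{theorem}\label{thm:example}
Both $\OPT(\cD^+)$ and $\OPT(\cD^-)$ are at least $\OPT(\cD^0)+2^{-16}\sqrt\delta$. Moreover, every IC and IR mechanism falls short of the optimal revenue by at least $2^{-16}\sqrt\delta$ on one of $\cD^+$ and $\cD^-$.
\end{theorem}

Here is the idea. Call the types with a given pair $(y_1,y_2)$ a \emph{family}. The \emph{low} family has both values near $2$, and the \emph{high} family has both near $A$. The seller offers item 3 as an upgrade over items 1 and 2. These two families value the upgrade on two grids of mesh $h$ that are offset by $\tau$.

Because $s_iG_i$ is constant, he can spread the upgrade over $L$ small lotteries at no cost. Pricing these lotteries separately for each family gains $\Omega(\tau)$, yet violates incentives by only $O(h^2)$. Under $\cD^+$ and $\cD^-$, the two families have opposite preferences of size $h^2$ between items 1 and 2, and this is enough to keep them apart. However, the seller must know which family prefers which item.

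We state two lemmas, and prove them after deriving the theorem. Let $d=1-q_1-q_2-q_3$ be the probability that the player receives nothing. The second lemma bounds $p+d$ rather than $p$, which will let us add more items and players.

\begin{lemma}\label{lem:informed}
Both $\OPT(\cD^+)$ and $\OPT(\cD^-)$ are at least $\frac52+0.115\,\tau$.
\end{lemma}

\begin{lemma}\label{lem:aligned}
Let $|b|\le\delta$, and let $(q,p)$ be IC and IR on the support of $\cD(b,b)$, with payments of either sign. Then $\bE_{\cD(b,b)}[p+d]\le\frac52+0.064\,\tau$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
We have $0.051\,\tau\ge2^{-16}\sqrt\delta$, so the first statement follows from the lemmas with $b=0$.

For the second statement, observe that
\[
\tfrac12\cD^++\tfrac12\cD^-=\tfrac12\cD(\delta,\delta)+\tfrac12\cD(-\delta,-\delta).
\]
Indeed, on both sides $y_1$ is independent of $(y_2,z)$, equals each of $2\pm\delta$ with probability $(1-f)/2$, and equals each of $A\pm\delta$ with probability $f/2$. By Lemma~\ref{lem:aligned}, every IC and IR mechanism therefore satisfies
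\begin{equation}\label{eq:mix}
\tfrac12\bE_{\cD^+}[p+d]+\tfrac12\bE_{\cD^-}[p+d]\le\tfrac52+0.064\,\tau.
\end{equation}
Comparing with Lemma~\ref{lem:informed} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:informed}]
Fix one of the two distributions. Number its four families $k=0,1,2,3$ in increasing order of $\xi_k=y_1-y_2$. Then
\[
\xi_0\le-3\delta,\qquad \xi_1=-\delta,\qquad \xi_2=\delta,\qquad \xi_3\ge3\delta.
\]

\subparagraph*{Separating the families.}
For $l=0,1,2,3$, let \emph{good $l$} be the lottery that gives item 1 with probability $l/3$ and item 2 otherwise. Attach to it a charge $\pi_l$, where $\pi_0=\pi_3=5\delta/3$ and $\pi_1=\pi_2=\delta$. Family $k$'s value for good $l$, net of the charge, is $\nu_{k,l}=y_2+l\xi_k/3-\pi_l$. For $l=0,1,2$,
\[
\nu_{k,l+1}-\nu_{k,l}=\tfrac13\big(\xi_k-2(l-1)\delta\big).
\]
This is at least $\delta/3$ if $l<k$, and at most $-\delta/3$ if $l\ge k$. Writing $\nu_k=\nu_{k,k}$, we get
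\begin{equation}\label{eq:margin}
\nu_k-\nu_{k,l}\ge\delta/3\qquad\text{for all }l\ne k.
\end{equation}
Since $y_1,y_2\in[2-\delta,A+\delta]$, we have $2-2\delta\le\nu_{k,1}\le\nu_k\le A$. For the low family we also have $\nu_k\le2$. So the \emph{offset} $o_k=A-\nu_k$ lies in $[0,h/2]$, and it is at least $\tau$ for the low family.

\subparagraph*{The menu.}
Let $P=2-2\delta$. Given a line $\ell(\sigma)=\alpha\sigma-c$ with $\alpha\in[0,1]$ and $c\ge0$, the option $(\ell,l)$ gives item 3 with probability $\alpha$ and good $l$ otherwise. Its price is $P+c+(1-\alpha)\pi_l$. For a type in family $k$, put $\sigma=z-\nu_k$. His utility for $(\ell,l)$ is
\begin{equation}\label{eq:score}
(\nu_k-P)+\ell(\sigma)-(1-\alpha)(\nu_k-\nu_{k,l}).
\end{equation}
The first term is non-negative and is the same for all these options. Call the rest the \emph{score} of the option.

Let $\Phi(\sigma)=(\sigma-1)^2/4$. Besides the null option, the menu offers each good $l$ with the following lines.
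\begin{itemize}
\item The zero line.
\item The \emph{top line} $\ell_\top(\sigma)=\sigma-7/4$. It satisfies $\Phi(\sigma)-\ell_\top(\sigma)=(\sigma-2)(\sigma-4)/4$.
\item For $i=0,\dots,L-1$, the line $\ell_{l,i}$ that meets $\Phi$ at $\sigma'=s_i+o_l$ and $\sigma''=s_{i+1}+o_l$. We call it a \emph{chord}. It has
\[
\alpha=\frac{\sigma'+\sigma''-2}4\in\Big(0,\frac12\Big],\qquad c=\frac{\sigma'\sigma''-1}4,\qquad
\ell_{l,i}(\sigma)-\Phi(\sigma)=\frac{(\sigma-\sigma')(\sigma''-\sigma)}4\le\frac{h^2}{16}.
\]
\end{itemize}

\subparagraph*{The player's choice.}
Consider a type in family $k$ with $z=A+s_i$, so that $\sigma=s_i+o_k$. The zero line scores at most $0\le\Phi(\sigma)$. A chord of his own good $k$ scores at most $\Phi(\sigma)$, because $\sigma$ is not strictly between its two intersection points. By \eqref{eq:margin}, a chord of any other good scores at most
\[
\Phi(\sigma)+\frac{h^2}{16}-\frac12\cdot\frac\delta3<\Phi(\sigma).
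\]
If $i<L$, then $\sigma\le2$ and the top line scores at most $\Phi(\sigma)$. So $(\ell_{k,i},k)$, which scores exactly $\Phi(\sigma)$, is a best option. If $i=L$, then $\sigma\in[2,4]$, so the top line scores at least $\Phi(\sigma)$ and is a best option.

A type with $z=2$ has $\sigma<1$. Every chord is increasing and is at most $\Phi(1)=0$ at $1$, and the top line is negative at $\sigma$. So the zero line with good $k$ is a best option for him. In all three cases the utility \eqref{eq:score} is non-negative.

\subparagraph*{The revenue.}
We use $s_i+s_{i+1}\ge2$, $g_is_is_{i+1}=h/2$ for $i<L$, and $\sum_{i<L}g_i=1/4$. The expected payment conditional on family $k$ is at least
\[
P+\sum_{i<L}g_i\,\frac{s_is_{i+1}-1+2o_k}4+\frac14\cdot\frac74
=P+\frac18-\frac1{16}+\frac{o_k}8+\frac7{16}
=\frac52-2\delta+\frac{o_k}8.
\]
The low family has probability $(1-f)^2$. Hence the revenue is at least $\frac52-2\delta+(1-f)^2\tau/8\ge\frac52+0.115\,\tau$.
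\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:aligned}]
Subtracting $b$ from $y_1$ and $bq_1$ from every payment leaves all utilities unchanged, including those from misreports. It changes payments by at most $\delta\le2^{-10}\tau$. It therefore suffices to prove that $\bE[p+d]\le\frac52+\tau/16$ under $\cD^0$. Throughout, write $\alpha=q_3$.

\subparagraph*{The families with $y_1\ne y_2$.}
Fix one of these two families. Its types satisfy $p+d\le A+(z-A)\alpha-u$. List them in increasing order of $z$, and apply Lemma~\ref{lem:chain} with their conditional probabilities, $\sigma=z-A$, $U=u$ and $e_k=0$. Here $K=L+1$, $R_0=-\tau$ and $R_1=\dots=R_K=1/2$, so the bound in that lemma is at most $1/2$. Thus the conditional expectation of $p+d$ is at most $\frac52+\tau$.

\subparagraph*{The low and high families.}
Their probabilities are $w=(1-f)^2$ and $w'=f^2$. Let $W=w+w'$. For a type $(y,y,z)$, put $\sigma=z-y$ and $U=u-(y-2)$. Since $q_1+q_2=1-\alpha-d$ and $y\ge2$,
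\begin{equation}\label{eq:pd}
p+d=2+\sigma\alpha-U-(y-1)d\le2+\sigma\alpha-U-d.
\end{equation}
For two such types $x$ and $\tilde x$, the constraint \eqref{eq:ic} becomes
\begin{equation}\label{eq:icU}
U(\tilde x)\ge U(x)+(\tilde\sigma-\sigma)\,\alpha(x)-(\tilde y-y)\,d(x).
\end{equation}

Arrange all these types except $(A,A,2)$ in the chain
\[
x_0=(2,2,2),\qquad x_{2i+1}=(A,A,A+s_i),\qquad x_{2i+2}=(2,2,A+s_i)\qquad(0\le i\le L).
\]
The corresponding values of $\sigma$ are $0$, $s_i$ and $s_i+\tau$. The probabilities are $\mu_0=w/2$, $\mu_{2i+1}=w'g_i$ and $\mu_{2i+2}=wg_i$. By IR, $U_0\ge0$. By \eqref{eq:icU}, Lemma~\ref{lem:chain} applies with $e_k=\tau d_k$ for even $k$ and $e_k=0$ for odd $k$. We have
\[
R_0=0,\qquad R_{2i+1}=\frac W2,\qquad R_{2i+2}=\frac W2-\Delta_i,\qquad\text{where }\Delta_i=(s_i+\tau)w'g_i-\tau WG_i.
\]
For every $i$ we have $g_i\ge hG_i/2$. As $\tau=w'h/2$, it follows that
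\begin{equation}\label{eq:Delta}
\tau G_i\le w'g_i\qquad\text{and}\qquad0\le\Delta_i\le3w'g_i.
\end{equation}

The types $x_{2i+1}$ and $x_{2i+2}$ differ by $(\tau,\tau,0)$. By IC, $q_1+q_2$ is at least as large at $x_{2i+1}$ as at $x_{2i+2}$. Hence $\alpha_{2i+1}\le\alpha_{2i+2}+d_{2i+2}$, and
\[
\sum_k\alpha_k(R_k-R_{k+1})=\frac W2(\alpha_{2L+2}-\alpha_0)+\sum_i\Delta_i(\alpha_{2i+1}-\alpha_{2i+2})\le\frac W2+\sum_i\Delta_id_{2i+2}.
\]
Also $T_1=W/2$, and $T_{2i+3}\le G_i$ for $i<L$. So Lemma~\ref{lem:chain} and \eqref{eq:Delta} give
\[
\sum_k\mu_k(\sigma_k\alpha_k-U_k-d_k)\le\frac W2+\frac{\tau W-w}2\,d_0+\sum_i(4w'-w)g_id_{2i+2}\le\frac W2.
\]
The omitted type $(A,A,2)$ has probability $w'/2$, and IR gives $p+d\le2+\tau$ for it. By \eqref{eq:pd}, the two families contribute at most $\frac52W+w'\tau/2$ to $\bE[p+d]$.

The other two families have total probability $1-W=2f(1-f)$. Altogether,
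\[
\bE[p+d]\le\frac52+\Big(2f(1-f)+\frac{f^2}2\Big)\tau\le\frac52+\frac\tau{16}.\qedhere
\]
\end{proof}

\subsection{Non-Adaptive Value Queries}

A value query distinguishes $\cD^+$ from $\cD^-$ only if it lands within $\delta$ of $2$ or of $A$. We hide these two points by rescaling the example at random. As in \cite{CLLL}, the remaining values are set to $1$.

\begin{theorem}\label{thm:lower}
There are absolute constants $C,\epsilon_0>0$ such that the following holds for all $n\ge1$, $m\ge3$, $H\ge100\min\{n,m\}^2$ and $0<\epsilon\le\epsilon_0$. Every randomized query mechanism that makes only non-adaptive value queries, and is a $(1+\epsilon)$-approximation for $n$ unit-demand players and $m$ items with values in $[1,H]$, has query complexity at least $Cnm\epsilon^{-2}\log H$.
\end{theorem}

\begin{proof}
Let $\epsilon_0=2^{-41}$ and $L=\lfloor2^{-20}/\epsilon\rfloor\ge2^{21}$. Then $0.051\,\tau\ge2^{-16}/L\ge16\epsilon$. Put $\kappa=\min\{n,m\}$.

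Choose a player $i^*$ and an item $j^*$ uniformly at random. Independently, choose $\lambda\in[\kappa,H/5]$ with $\ln\lambda$ uniform. The range of $\ln\lambda$ has length at least $\frac12\ln H$. In the instance $\cI^\pm$, player $i^*$ has values $\lambda x$ for the items $j^*,j^*+1,j^*+2$ (modulo $m$), where $x\sim\cD^\pm$. All other values are $1$.

The seller can offer $i^*$ the scaled menu of Lemma~\ref{lem:informed}, and then sell $\kappa-1$ of the remaining items to other players at price $1$. Also, revenue is at most welfare. Thus
\begin{equation}\label{eq:optbig}
\lambda\big(\tfrac52+0.115\,\tau\big)+\kappa-1\le\OPT(\cI^\pm)\le6\lambda.
\end{equation}

Now take any DSIC and IR auction $\cM$, and fix at $1$ all bids other than the three bids $\lambda x$. Let $q(x)$ be the allocation of the three items to $i^*$. Let $\rho(x)$ be the probability that he receives some other item, and write his expected payment as $\lambda p(x)+\rho(x)$. His utility is then $\lambda(q(x)\cdot x-p(x))$, so $(q,p)$ is an IC and IR mechanism for three items.

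At most $\kappa$ items are allocated, and in expectation $i^*$ receives $1-d+\rho$ of them. By IR, the other players pay at most $\kappa-(1-d+\rho)$. As $\lambda\ge1$, the total revenue is at most $\lambda(p+d)+\kappa-1$. Combining \eqref{eq:mix} and \eqref{eq:optbig} gives
\begin{equation}\label{eq:loss}
\sum_\pm\big(\OPT(\cI^\pm)-\Rev(\cM;\cI^\pm)\big)\ge2\lambda\cdot0.051\,\tau\ge32\epsilon\lambda.
\end{equation}

A value query $v$ has different answers under $\cI^+$ and $\cI^-$ only if it concerns $(i^*,j^*)$ and $v/\lambda$ is within $\delta$ of $2$ or of $A$. Each of these two intervals has logarithmic length at most $2\delta$. So a fixed query has different answers with probability at most $8\delta/(nm\ln H)$.

Suppose that the seller makes at most $nm\ln H/(16\delta)$ queries, and run him on $\cI^+$ and $\cI^-$ with the same coins. His queries are independent of $(i^*,j^*,\lambda)$. With probability at least $1/2$, he receives the same answers and announces the same auction, and then \eqref{eq:loss} applies. In every case both losses are non-negative. So the sum of the two losses, divided by $\lambda$, has expectation at least $16\epsilon$.

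For a $(1+\epsilon)$-approximation, \eqref{eq:optbig} bounds this expectation by $12\epsilon$, a contradiction. Since $1/\delta=L^2=\Omega(\epsilon^{-2})$, the theorem follows.
\end{proof}

The auction used in \eqref{eq:optbig} is DSIC. Hence Theorem~\ref{thm:lower} also holds when the benchmark is the optimal DSIC revenue, and does not depend on any gap between the two benchmarks.

\subsection{Adaptive Queries}

For completeness we prove the linear lower bound in Table~\ref{tab}. It is the usual perturbation of an equal-revenue distribution, as in \cite{CLLL,PSTW}, and the argument is not new.

\begin{theorem}\label{thm:adaptive}
For one unit-demand player, $m\ge2$, $H\ge3$ and sufficiently small $\epsilon$, every randomized $(1+\epsilon)$-approximation that uses adaptive value and quantile queries has query complexity $\Omega(\epsilon^{-1}\log H)$.
\end{theorem}

\begin{proof}
Let $\gamma=5\epsilon$, $K=\lfloor\log_{1+\gamma}(H-1)\rfloor$ and $\sigma_k=(1+\gamma)^k$ for $k=0,\dots,K$. In the base instance, item 1 has value $1+\sigma$, where $\sigma$ is supported on these points and $\Pr[\sigma\ge\sigma_k]=1/\sigma_k$. The other items have value $1$. For $k<K$, the instance $\cD^{(k)}$ moves the mass at $\sigma_k$ to $\sigma_{k+1}$. Pricing item 1 at $1+\sigma_{k+1}$ and the other items at $1$ earns $2+\gamma$ on $\cD^{(k)}$.

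For any mechanism, let $\alpha_k$ be the probability of receiving item 1 when $\sigma=\sigma_k$. This is non-decreasing in $k$, and $p\le1+\sigma\alpha-u$. By Lemma~\ref{lem:chain}, the revenue on $\cD^{(k)}$ is at most $2+\gamma(\alpha_{k+1}-\alpha_k)\le2+\gamma$.

Fix the seller's coins and run him on the base instance. Each query has a different answer under $\cD^{(k)}$ for at most one $k$. If he makes at most $K/2-1$ queries, he thus announces the same mechanism for all but $K/2-1$ of the instances. The increments $\alpha_{k+1}-\alpha_k$ of this mechanism sum to at most $1$. So his average revenue over $k$ is at most $2+\gamma/2$, which is less than $(2+\gamma)/(1+\epsilon)$ for $\epsilon<1/5$.
\end{proof}

\section{The Query Complexity for One Round of Value Queries}\label{sec:value}

From now on there is one player, $\epsilon\in(0,1]$, and $\OPT=\OPT(\cD)$. Selling a single item shows that $\OPT\ge1$ and $\OPT\ge v\Pr[x_j\ge v]$ for all $j$ and $v$. We will use the inequality $1-\epsilon/2\ge1/(1+\epsilon)$.

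\subsection{Discounting}

For a menu $\cM$, let $\cM^\eta$ be the menu with all prices multiplied by $1-\eta$. Let
\[
B(x,y)=u(x)-u(y)-q(y)\cdot(x-y)\ge0
\]
be what type $x$ loses under $\cM$ by taking the option of type $y$. The next lemma is Nisan's argument \cite{BBHM,HN}.

\begin{lemma}\label{lem:discount}
For all types $x,y$ and all $\eta\in(0,1)$, type $x$ pays at least $(1-\eta)p(y)-B(x,y)/\eta$ under $\cM^\eta$.
\end{lemma}

\begin{proof}
Suppose that $x$ takes the discounted version of the option $(\hat q,\hat p)$. Then $\hat q\cdot x-(1-\eta)\hat p\ge q(y)\cdot x-(1-\eta)p(y)$, while $\hat q\cdot x-\hat p\le u(x)$. Subtracting gives $\eta\hat p\ge\eta p(y)-B(x,y)$, and $x$ pays $(1-\eta)\hat p$.
\end{proof}

Suppose that $x$ and $y$ differ only in coordinate $j$, and that $x_j,y_j\in[a,b]$. Since $q_j$ is monotone in this coordinate,
\begin{equation}\label{eq:oneD}
B(x,y)\le B(x,y)+B(y,x)=(q_j(x)-q_j(y))(x_j-y_j)\le(b-a)\big(q_j(b,x_{-j})-q_j(a,x_{-j})\big).
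\end{equation}
Over any collection of intervals with disjoint interiors, the last factor sums to at most $1$.

\subsection{Unit-Demand Auctions}

The \emph{value grid} with precision $\gamma$ is the one used in \cite{CLLL}. It consists of $1=v_0<\dots<v_K=H$, where $v_l=(1+\gamma)^l$ for $l<K=\lceil\log_{1+\gamma}H\rceil$. Querying it reveals the distribution $\cD'$ of the type $x'$ obtained by rounding each value of $x\sim\cD$ down to the grid.

\begin{quote}
\textbf{Mechanism $\cM_V$.} Query every item on the value grid with precision $\gamma=\epsilon^2/512$. Compute an optimal menu for $\cD'$, and offer it with all prices multiplied by $1-\epsilon/8$.
\end{quote}

\begin{theorem}\label{thm:value}
For one unit-demand player, $\cM_V$ is a $(1+\epsilon)$-approximation and makes $O(m\epsilon^{-2}\log H)$ non-adaptive value queries.
\end{theorem}

A direct estimate bounds the expectation of $B$ by $\gamma$ times the welfare, which can exceed the revenue by a factor of order $\log H$. The following lemma avoids this factor.

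\begin{lemma}\label{lem:regret}
For a unit-demand player and every menu, both $\bE B(x,x')$ and $\bE B(x',x)$ are at most $8\gamma\,\OPT$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Let $\eta=\epsilon/8$, so that $8\gamma/\eta=\eta$. Apply Lemmas~\ref{lem:discount} and~\ref{lem:regret} to menus approaching the optimum for $\cD$. This gives $\OPT(\cD')\ge(1-2\eta)\OPT$. Applying them in the other direction to the optimal menu for $\cD'$ shows that $\cM_V$ earns at least
\[
(1-\eta)\OPT(\cD')-\eta\,\OPT\ge(1-4\eta)\OPT=(1-\epsilon/2)\OPT.\qedhere
\]
\end{proof}

To prove the lemma we use a standard comparison between single-item auctions and item pricing \cite{CHK,CHMS}. We include its short proof.

\begin{claim}\label{clm:copies}
For each $j$, let $P_j\in[1,H]\cup\{\infty\}$ be a function of $x_{-j}$. If $x_j\ge P_j$ never holds for two items at once, then $\sum_j\bE[P_j\mathbf 1_{x_j\ge P_j}]\le4\,\OPT$.
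\end{claim}

\begin{proof}
Draw copies $\tilde P_j$ of the prices, independently of $x$ and of each other. Offer each item $j$ at price $\tilde P_j$ with probability $1/2$, independently, and withhold it otherwise. The events that item $j$ is offered and affordable are independent, and their probabilities sum to at most $1/2$. When exactly one of them occurs, the player buys that item. So the revenue is at least a quarter of the stated sum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Let $J$ be the first index maximizing $x'_j$. Let $S=\max_{j\ne J}x'_j$, with $S=0$ if $m=1$. Put $\hat x=(x_J,x'_{-J})$ and $\check x=(x'_J,x_{-J})$. Outside coordinate $J$, the types $x$ and $x'$ differ by at most $\gamma S$. Allocations are non-negative and sum to at most $1$, so
\[
u(x)\le u(\hat x)+\gamma S,\quad q(x')\cdot(x-\hat x)\ge0,\quad u(x')\le u(\check x),\quad q(x)\cdot(\check x-x')\le\gamma S.
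\]
Substituting in the definition of $B$ gives
\begin{equation}\label{eq:split}
B(x,x')\le B(\hat x,x')+\gamma S\qquad\text{and}\qquad B(x',x)\le B(\check x,x)+\gamma S.
\end{equation}

Given $x_{-j}$, the event $J=j$ has the form $x_j\ge\theta_j$, where $\theta_j$ is a grid point or $\infty$. Since $S\le\theta_J$, Claim~\ref{clm:copies} with $P_j=\theta_j$ gives $\bE S\le4\,\OPT$.

Next let $r_j(x_{-j})$ be the maximum of $v_l\Pr[x_j\ge v_l]$ over grid points $v_l\ge\theta_j$, or $0$ if there are none. This is the revenue of Ronen's lookahead price \cite{Ron}. Claim~\ref{clm:copies} with the maximizing prices gives $\sum_j\bE r_j\le4\,\OPT$.

Fix $j$ and $x_{-j}$. For $v_l\ge\theta_j$, the interval $[v_l,v_{l+1})$ has probability at most $\Pr[x_j\ge v_l]$ and width at most $\gamma v_l$. The product of the two is therefore at most $\gamma r_j$. The value $x_j=H$ is not changed by rounding. Summing \eqref{eq:oneD} over these intervals gives
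\[
\bE\big[\mathbf 1_{J=j}\,B(\hat x,x')\mid x_{-j}\big]\le\gamma r_j(x_{-j}),
\]
and the same bound holds for $B(\check x,x)$. Now sum over $j$ and use \eqref{eq:split}.
\end{proof}

\section{The Query Complexity with Quantile Queries or Two Rounds}\label{sec:mixed}

In this section the player may be unit-demand or additive.

\begin{theorem}\label{thm:mixed}
For one unit-demand or additive player with $m$ independent items with values in $[1,H]$, there are $(1+\epsilon)$-approximations that make
\begin{enumerate}
\item $O(m^2\epsilon^{-1}\log H)$ non-adaptive value and quantile queries;
\item $O(m^2\epsilon^{-1}\log H)$ value queries in two rounds;
\item $O(m^3\epsilon^{-3/2}\log^3H)$ non-adaptive quantile queries.
\end{enumerate}
\end{theorem}

\subsection{The Staircase Mechanism}

A \emph{staircase} for a distribution is a finite partition of $(0,1]$ into intervals $I_c$, together with value intervals $[a_c,b_c]\subseteq[1,H]$. We require that $V(I_c)\subseteq[a_c,b_c]$ and that the value intervals have disjoint interiors. The \emph{area} of the cell $c$ is $|I_c|(b_c-a_c)$. The \emph{proxy} distribution puts mass $|I_c|$ on $a_c$, and it is stochastically dominated by the true distribution.

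Value queries at $1=v_0<\dots<v_K=H$ give a staircase with the cells $(Q(v_{l+1}),Q(v_l)]\times[v_l,v_{l+1}]$ and $(0,Q(H)]\times\{H\}$. Empty cells are omitted. Quantile queries at $0<t_1<\dots<t_K=1$ give the cells $(t_l,t_{l+1}]\times[V(t_{l+1}),V(t_l)]$, where $t_0=0$ and $V(0)=H$. Intersecting the cells of two staircases gives another staircase.

\begin{quote}
\textbf{Mechanism $\cM_S$.} Given a staircase for each item, let $\cD'$ be the product of the proxies. Compute an optimal menu for $\cD'$, and offer it with all prices multiplied by $(1-\eta)^m$, where $\eta=\epsilon/(8m)$.
\end{quote}

Write $\beta=1+\ln H$.

\begin{lemma}\label{lem:area}
Suppose that in each staircase all cells have area at most $\Lambda$, apart from a set of exceptional cells that satisfies
\[
\sum_{c\text{ exceptional}}|I_c|\,(b_c+m\beta\,\OPT)\le\Gamma.
\]
If $\Lambda/\eta+\Gamma\le\eta\,\OPT$, then $\cM_S$ earns at least $\OPT/(1+\epsilon)$.
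\end{lemma}

\begin{proof}
We change one coordinate at a time. Let $\cE$ be a product distribution whose $l$-th marginal is either $\cD_l$ or $\cD'_l$, for each $l$. Let $\tilde\cE$ be obtained by switching the $j$-th marginal, in either direction. Couple $y\sim\cE$ and $x\sim\tilde\cE$ as follows. Their other coordinates are equal. For an independent uniform $t$, lying in $I_c$ say, their $j$-th coordinates are $V(t)$ and $a_c$ in the appropriate order.

Fix any menu $\cM$. Conditional on the other coordinates, \eqref{eq:oneD} shows that the non-exceptional cells contribute at most
\[
\sum_c|I_c|(b_c-a_c)\big(q_j(b_c,x_{-j})-q_j(a_c,x_{-j})\big)\le\Lambda
\]
to $\bE B(x,y)$, where the sum is over those cells. On them we apply Lemma~\ref{lem:discount}.

On an exceptional cell we use only that $x$ pays a non-negative price, while $p(y)\le b_c+\sum_{l\ne j}y_l$ by IR. Each $y_l$ has expectation at most $1+\int_1^H(\OPT/v)\,dv\le\beta\,\OPT$. So the exceptional cells contribute at most $\Gamma$ to $\bE p(y)$. Therefore
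\[
\Rev(\cM^\eta;\tilde\cE)\ge(1-\eta)\Rev(\cM;\cE)-\Lambda/\eta-\Gamma\ge(1-\eta)\Rev(\cM;\cE)-\eta\,\OPT.
\]

Starting from menus that approach the optimum for $\cD$, a sequence of $m$ such steps gives $\OPT(\cD')\ge(1-2m\eta)\OPT$. Another $m$ steps, starting from the optimal menu for $\cD'$, show that $\cM_S$ earns at least $(1-4m\eta)\OPT=(1-\epsilon/2)\OPT$.
\end{proof}

\subsection{The Query Schemes}

The \emph{quantile grid} with precision $\gamma\le1$ starts at $t_0=0$ and continues with
\[
t_{l+1}=\min\big\{1,\ t_l+\gamma\max\{t_l,1/H\}\big\}
\]
until it reaches $1$. Like the value grid, it has $O(\gamma^{-1}\log H)$ points. Consider one of its cells $I\times[a,b]$, with $I=(t_l,t_{l+1}]$ and $b=V(t_l)$. We have $t_lV(t_l)\le\OPT$ and $b/H\le1\le\OPT$. Hence
\begin{equation}\label{eq:qcell}
|I|\le\gamma\qquad\text{and}\qquad|I|\,b\le\gamma\,\OPT.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
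In each case we build a staircase for every item and apply Lemma~\ref{lem:area}.

\subparagraph*{Value and quantile queries.}
Query both grids with precision $\gamma=\eta$, and intersect the two staircases. A resulting cell has width at most $\gamma a_c$, and it satisfies $|I_c|a_c\le\gamma\,\OPT$ by \eqref{eq:qcell}. So every area is at most $\eta^2\,\OPT$, and no cell need be exceptional. Each item takes $O(m\epsilon^{-1}\log H)$ queries.

\subparagraph*{Two rounds of value queries.}
First query the value grid with precision $\gamma=\eta$. Let $\mu_l=Q(v_l)-Q(v_{l+1})$ and $r=\max_lv_lQ(v_l)$, so that $1\le r\le\OPT$. In the second round, cut each interval $[v_l,v_{l+1}]$ into
\[
N_l=\max\Big\{1,\Big\lceil\frac{\mu_lv_l}{\gamma r}\Big\rceil\Big\}
\]
equal parts and query the new endpoints. Each part gives a cell of area at most $\mu_l\gamma v_l/N_l\le\gamma^2r\le\eta^2\,\OPT$.

The value rounded down to the first grid is at least $v$ with probability at most $r/v$. Its expectation is thus at most $\beta r$, and so $\sum_l\mu_lv_l\le\beta r$. Hence the second round takes at most $\beta/\gamma=O(m\epsilon^{-1}\log H)$ queries per item.

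\subparagraph*{Quantile queries.}
Let $\omega=\sqrt{m\eta}\le1$, and query the quantile grid with precision $\gamma=\eta^{3/2}/(5\sqrt m\,\beta^2)$. Call a cell exceptional if $b_c>(1+\omega)a_c$. By \eqref{eq:qcell}, the other cells have area at most $\Lambda=\omega\gamma\,\OPT$.

There are at most $\ln H/\ln(1+\omega)\le2\beta/\omega$ exceptional cells. By \eqref{eq:qcell}, each contributes at most $2\gamma m\beta\,\OPT$ to the sum in Lemma~\ref{lem:area}. So we may take $\Gamma=4\gamma m\beta^2\,\OPT/\omega$, and then
\[
\Lambda/\eta+\Gamma\le5\gamma\beta^2\sqrt{m/\eta}\ \OPT=\eta\,\OPT.
\]
The total number of queries is $O(m\gamma^{-1}\log H)=O(m^3\epsilon^{-3/2}\log^3H)$.
\end{proof}

\end{document}
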